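# A Square-Root Law for the Stability of Benign Overfitting in General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

For minimum-$\ell_2$-norm interpolation, Laitinen Imanov, Turhan and Jafarli proved that a rank-$k$ update of the covariance moves the variance functional $v$ by at most $3k/n$, and that benign overfitting survives any bounded distortion of the spectrum. We show that both statements fail for other norms, including the $\ell_1$ norm, and we determine what replaces them. A rank-$k$ update can move $v$ by order $\sqrt{k/n}$. This is the worst case, since every norm satisfies $|\sqrt v-\sqrt{v'}|\le\sqrt{k/n}$. More generally, for each pair of covariances in dimension $p\gg n$, the largest change of $\sqrt v$ over all norms is given by a truncated quadratic transport cost, up to absolute constants and vanishing additive terms. Hence two sequences of covariances have the same benign norms if and only if they differ by a rescaling, a distortion $1+o(1)$ and an update of rank $o(n)$. Symmetry of the norm is essential: without it, a rank-one update can turn benign overfitting into catastrophic overfitting. For Gaussian data, these statements pass to the actual noise-fitting risk with an error $O(\sqrt{\log n/n})$ that is uniform in the norm and the covariance.

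## 1 Introduction

An estimator can fit noisy labels exactly and still predict well (Bartlett et al., 2020). Laitinen Imanov, Turhan and Jafarli (2026), cited below as [ITJ], asked how this property reacts to a change of the covariance. For the Euclidean norm they obtained Lipschitz bounds in a transport geometry on log-eigenvalues. In particular, an update of rank $k$ costs $O(k/n)$, however large it is.

Their proofs express the risk as a sum over eigenvalues. No such expression exists for basis pursuit or other non-Euclidean interpolators, although these can also overfit benignly (Koehler et al., 2021; Wang et al., 2022). The rank of an update and the size of a distortion still make sense for these estimators, so one can ask:

> *How much of the stability of benign overfitting comes from convexity, and how much needs the Euclidean norm?*

**Contributions.** We give lower bounds that limit any extension of [ITJ] to general norms, together with matching upper bounds.

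1. **The linear rate fails (Theorem 4(a),(c)).** For every $1\le k=o(n)$, a rank-$k$ update can move $v$ by order $\sqrt{k/n}$. This happens for an explicit three-block norm with diagonal covariances, and also for basis pursuit.
2. **The square root is the worst case (Theorems 2 and 3).** We prove a Weyl-type inequality for the degrees of freedom of an arbitrary norm. It gives $|\sqrt v-\sqrt{v'}|\le\sqrt{k/n}$ with optimal constant. In the tempered regime with $1\ll k\ll n$, our upper and lower bounds differ by a factor $\sqrt2$.
3. **The geometry for every perturbation (Theorem 4(b), Corollary 2).** One explicit transport cost bounds the worst case over norms from above and below, for each pair of covariances. This characterizes the perturbations that preserve benign overfitting for all norms.
4. **Symmetry is necessary (Theorem 4(d)).** For asymmetric norms there is no nontrivial bound, even at rank one.
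5. **The actual risk (Theorem 1).** An exact identity between the interpolator and a Gordon-type auxiliary problem transfers these results to finite samples. The error is small enough to resolve all ranks $k\gg\log n$.

## 2 Setting and background

Let $\|\cdot\|$ be a norm on $\mathbb R^p$, with dual norm $\|\cdot\|_*$, and let $|\cdot|$ be the Euclidean norm. The rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors. All covariances have rank larger than $n$. The labels are $y=X\theta^\star+\sigma\xi$, where $\sigma>0$ is fixed and $\xi\sim\mathcal N(0,I_n)$ is independent of $X$. We study
$$
\hat\theta\in\arg\min\{\|\theta\|:X\theta=y\},\qquad 
\hat{\mathcal R}=|\Sigma^{1/2}(\hat\theta-\theta^\star)|^2,\qquad 
\hat v=\frac{\hat{\mathcal R}}{\sigma^2+\hat{\mathcal R}}.
$$

**The variance functional.** For $g\sim\mathcal N(0,I_p)$ and $\kappa>0$, put
$$
W_\kappa(g)=\max_\theta\big\{2\langle g,\Sigma^{1/2}\theta\rangle-|\Sigma^{1/2}\theta|^2-\kappa\|\theta\|^2\big\}.\tag{1}
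$$
All maximizers give the same vector $u_\kappa(g)=\Sigma^{1/2}\theta$. Define
$$
F(\kappa)=\mathbb E W_\kappa,\qquad \mathrm{df}_2(\kappa)=\mathbb E|u_\kappa|^2 .
$$
The threshold $\kappa_\star$ is the solution of $F(\kappa_\star)=n$, and
$$
v=v(\Sigma)=\mathrm{df}_2(\kappa_\star)/n\in(0,1).
$$
For the Euclidean norm, $u_\kappa=\Sigma(\Sigma+\kappa)^{-1}g$, so $v$ is exactly the functional of [ITJ]. Primes refer to a second problem, which has covariance $\Sigma'$ and, unless stated otherwise, the same norm.

Fixed-point equations of this kind are familiar from the convex Gaussian min–max theorem (Thrampoulidis et al., 2015; Celentano et al., 2023). We need an approximation theorem with no regularity assumption, so we prove one.

**Theorem 1 (Transfer to the actual risk).** Let $F(\bar\kappa)=n/2$. For every $\tau>0$, with probability at least $1-25\sqrt n\,e^{-\tau^2/2}$,
$$
\big|\sqrt{\hat v}-\sqrt v\big|\le\frac{6(1+\tau)}{\sqrt n}+2\Big(\frac{\bar\kappa\|\theta^\star\|^2}{\sigma^2}\Big)^{1/4}.
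$$

We call a sequence of problems *benign* if $v\to0$, *tempered* if $v\to v_0\in(0,1)$, and *catastrophic* if $v\to1$. By Theorem 1, a sequence is benign exactly when the risk of fitting pure noise tends to zero in probability.

## 3 The degrees-of-freedom picture

The curve $F$ takes the place of the smoothed eigenvalue counting function. For every norm it lies between two explicit curves that touch it at any chosen point.

**Proposition 1 (Two tangent curves).**

(i) $F$ decreases strictly and continuously from $\operatorname{rank}\Sigma$ to $0$, and $0<\mathrm{df}_2<F$. Replacing $\Sigma$ by $t\Sigma$ replaces $F(\kappa)$ by $F(\kappa/t)$ and preserves $v$.

(ii) For all $\kappa,x>0$, with $F$ and $\mathrm{df}_2$ evaluated at $\kappa$ in the outer expressions,
$$
\frac{F^2}{\mathrm{df}_2+x(F-\mathrm{df}_2)}\le F(\kappa x)\le \mathrm{df}_2+\frac{F-\mathrm{df}_2}{x}.
$$
In particular,
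$$
\frac1{v+(1-v)x}\le\frac{F(\kappa_\star x)}n\le v+\frac{1-v}x.\tag{2}
$$

(iii) $F$ is differentiable and concave in $s=1/\kappa$, and $\mathrm{df}_2=F-s\,dF/ds$. As functions of $\kappa$, $\mathrm{df}_2$ is nonincreasing, while $\mathrm{df}_2/F^2$ and $\kappa F$ are nondecreasing. Hence, for any $\kappa_1,\kappa_2$,
$$
\sqrt{\mathrm{df}_2(\kappa_2)}\ \text{ lies between }\ \sqrt{\mathrm{df}_2(\kappa_1)}\ \text{ and }\ \sqrt{\mathrm{df}_2(\kappa_1)}\,\frac{F(\kappa_2)}{F(\kappa_1)}.\tag{3}
$$

Parts (ii) and (iii) also hold for each $g$ with $\Sigma^{1/2}g\ne0$, with $(W_\kappa,|u_\kappa|^2)$ in place of $(F,\mathrm{df}_2)$.

Thus $1-v$ is minus the logarithmic slope of $F$ at height $n$. The next result turns a comparison of two curves into a comparison of these slopes.

**Proposition 2 (From curves to variances).** Suppose that two problems, possibly with different norms, satisfy
$$
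F(\kappa)\le F'(\kappa/L_1)+n\rho_-,\qquad F'(\kappa)\le F(\kappa/L_2)+n\rho_+\qquad\text{for all }\kappa,
$$
where $L_1,L_2>0$ and $\rho_\pm\ge0$. Then, with $L=\sqrt{L_1L_2}$,
$$
\Big(1-\sqrt{v(v'+\rho_-)}\Big)_+\Big(1-\sqrt{v'(v+\rho_+)}\Big)_+\le L(1-v)(1-v').\tag{4}
$$
If $\rho_\pm=0$, then $(\sqrt v-\sqrt{v'})^2\le1-1/L$.

## 4 First variation: a Weyl inequality for every norm

For a general norm, the eigenvalues of $\Sigma$ do not determine $v$. We compare two positive definite covariances through their *relative log-spectrum*
$$
\Delta_i=\log\lambda_i\big(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\big),\qquad i=1,\dots,p.
$$
For commuting covariances, the $\Delta_i$ are the displacements of the log-eigenvalues.

**Theorem 2 (Comparison of degrees of freedom).** If $\Sigma\preceq\Sigma'$, then for every norm and every $\kappa$,
$$
0\le F'(\kappa)-F(\kappa)\le\operatorname{rank}(\Sigma'-\Sigma).
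$$
If $\Sigma\succ0$, the upper bound improves to $\sum_i\tanh(\Delta_i/4)$.

**Reading the theorem.** The lower bound is the delicate part, because a larger covariance increases both the Gaussian gain and the quadratic loss in (1). When coordinate $i$ is stretched, the first variation of $F$ is a positive multiple of $\mathbb E[u_i(g_i-u_i)]$. The Gaussian Poincaré inequality shows that this is nonnegative provided $\mathbb Eu_i=0$. That centering comes from the symmetry of the norm.

## 5 Global stability in a quadratic transport geometry

For positive definite $\Sigma,\Sigma'$, define
$$
\Omega^2=\inf_{I}\Big\{|I|+\frac1n\sum_{i=1}^p\min\big(1,\operatorname{dist}(\Delta_i,I)^2\big)\Big\},
$$
where $I$ ranges over compact intervals and $|I|$ is the length. The sum is the cost of transporting the relative log-spectrum into $I$, for a quadratic cost truncated at one.

**Theorem 3 (Stability for every norm).**

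(i) Let $\operatorname{rank}(\Sigma'-\Sigma)\le k$. Write $v=\sin^2\alpha$ and $v'=\sin^2\alpha'$ with $\alpha,\alpha'\in(0,\pi/2)$. Then
$$
\big(\sqrt v-\sqrt{v'}\big)^2\le\sin^2(\alpha-\alpha')\le\frac kn.
$$
If $k=o(n)$ and $v\to v_0\in(0,1)$, then
$$
|v-v'|\le(\sqrt2+o(1))\sqrt{v_0(1-v_0)k/n}.
$$

In the remaining parts, $\Sigma$ and $\Sigma'$ are positive definite.

(ii) If all $\Delta_i$ lie in an interval of length $\delta$, then $(\sqrt v-\sqrt{v'})^2\le1-e^{-\delta/2}$.

(iii) $(\sqrt v-\sqrt{v'})^2\le\frac1n\sum_i\Delta_i^2$.

(iv) $|\sqrt v-\sqrt{v'}|\le2\Omega$.

The constant in the first display of (i) is optimal. Indeed, [ITJ, Theorem 4(b)] gives Euclidean examples with $v\to0$ and $v'-k/n\to0$. Part (i) also gives $v'\le2v+2k/n$, so the linear rate persists for every norm at the benign endpoint.

**Corollary 1 (Low-rank updates with a signal).** Suppose $v\to0$, $\kappa_\star\|\theta^\star\|^2\to0$ and $\operatorname{rank}(\Sigma'-\Sigma)=o(n)$. Then the excess risk under $\Sigma'$, with the same $\theta^\star$, tends to zero in probability. No bound on the size of the update is needed.

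## 6 The square root is necessary

Let $\chi_k$ denote the length of a standard Gaussian vector in $\mathbb R^k$, and put $c_k=\mathbb E(\chi_k-1)_+$. Then $c_k\ge\sqrt k/7$ and $c_k/\sqrt k\to1$. An *asymmetric norm* is a finite, convex, positively homogeneous function that is positive away from zero. The definition of $v$, Proposition 1, and Theorem 1 with $\theta^\star=0$ remain valid for such functions, with the same proofs.

**Theorem 4 (Lower bounds).**

**(a) Rank $k$ costs $\sqrt{k/n}$.** Let $k\ge1$, $1\le m<n$ and $v_0=m/n$. For large $d$, equip $\mathbb R^k\times\mathbb R^m\times\mathbb R^d$ with the norm
$$
\|(\theta_1,\theta_2,\theta_3)\|=\max\{|\theta_1|+|\theta_2|,\ |\theta_3|\}.
$$
There are diagonal covariances $\Sigma\preceq\Sigma'$ with $\operatorname{rank}(\Sigma'-\Sigma)=k$ such that $|\sqrt v-\sqrt{v_0}|\le3/\sqrt n$ and
$$
v-v'\ge c_k\sqrt{\frac{v_0(1-v_0)}n}-\frac{k+4}n .
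$$

**(b) The cost $\Omega$ is attained for every pair.** Let $n\ge16$. For any positive definite $\Sigma,\Sigma'$ on $\mathbb R^p$, there is a norm with
$$
\min(v,v')\le\frac3n+\frac{32n}p,\qquad \max(v,v')\ge\frac{\min(1,\Omega^2)}{1440}-\frac1n.
$$
Together with Theorem 3(iv), this gives
$$
\frac{\min(1,\Omega)}{38}-\frac3{\sqrt n}-6\sqrt{\frac np}\ \le\ \sup_{\text{norms}}\big|\sqrt v-\sqrt{v'}\big|\ \le\ 2\min(1,\Omega).
$$

**(c) Basis pursuit realizes every example.** For every norm on $\mathbb R^p$ and every $\varepsilon>0$, there is a matrix $\Phi\in\mathbb R^{p\times P}$ of rank $p$ such that
$$
\Big(\sqrt{v_{\ell_1}(\Phi^\top\Sigma\Phi)}-\sqrt{v(\Sigma)}\Big)^2\le\varepsilon\qquad\text{for all }\Sigma.
$$
The map $\Sigma\mapsto\Phi^\top\Sigma\Phi$ preserves the rank of an update and the semidefinite order.

**(d) Symmetry cannot be dropped.** For every $n\ge2$ and $\varepsilon>0$, there are an asymmetric norm and covariances $\Sigma\preceq\Sigma'$ with $\operatorname{rank}(\Sigma'-\Sigma)=1$, $v=1/n$ and $v'\ge1-\varepsilon$.

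For $1\ll k\ll n$ and $v_0$ bounded away from $0$ and $1$, part (a) gives a change of at least $(1-o(1))\sqrt{v_0(1-v_0)k/n}$. This is within a factor $\sqrt2$ of Theorem 3(i). By Theorem 1, the same change appears in $\hat v$ with probability tending to one when $\theta^\star=0$ and $k\gg\log n$.

In the construction, the second block is just about to exhaust its share of the norm. The $k$ new features compete for that share and shorten the second block of $u$ by order $\sqrt k$. That block has length about $\sqrt m$, so its squared length changes by order $\sqrt{km}$.

**Corollary 2 (The perturbations that preserve benign overfitting).** Let $\Sigma_n,\Sigma_n'$ be positive definite, in dimension $p_n$ with $p_n/n\to\infty$. The following are equivalent:

1. A sequence of norms is benign for $\Sigma_n$ if and only if it is benign for $\Sigma_n'$.
2. $\sup_{\text{norms}}|v(\Sigma_n)-v(\Sigma_n')|\to0$.
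3. $\Omega\to0$.
4. All but $o(n)$ of the $\Delta_i$ lie in an interval of length $o(1)$.

For example, multiplying $n$ eigenvalues by $1.01$ changes which norms are benign. For the Euclidean norm, the same perturbation changes $v$ only by a bounded factor [ITJ, Proposition 2].

## 7 Related work

**Stability.** The closest work is [ITJ], from which we take the question, the functional $v$ and the normalization of transport costs by $n$. Its Euclidean results are unaffected by ours. We know of no earlier sharp stability bounds for general norms.

**Benign overfitting in general norms.** Koehler et al. (2021) give sufficient conditions by splitting off a low-rank part of the covariance. Their bound contains a term $\sqrt{\text{rank}/n}$, which they note is weaker than the Euclidean rate. For the noise-fitting risk, we show that a square root is unavoidable in the tempered regime and can be removed at the benign endpoint. Further risk bounds are due to Wang et al. (2022), Kur and Bizeul (2026), Kur and Pathak (2026), Barzilai and Shamir (2026), and Adamczak et al. (2026). Several of these allow non-Gaussian designs. They analyze one covariance at a time.

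**Deterministic equivalents.** Dimension-free Euclidean results are proved by Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). Our auxiliary problem comes from Gordon's method (Gordon, 1988; Thrampoulidis et al., 2015). Locating the risk by a concave localized complexity follows Chatterjee (2014) and Zhou et al. (2021). Passing from the optimal value to the optimizer usually loses a square root, which would hide ranks below $\sqrt n$. Lemma 2 avoids this loss. Its face-by-face computation is modelled on conic integral geometry (Amelunxen et al., 2014; McCoy and Tropp, 2014).

**Gaussian comparison.** Theorem 2 resembles Anderson's (1955) inequality for symmetric convex sets and Mourtada's (2023) contraction theorem for the Wills functional. Those results concern other functionals, and our proof does not use them.

## 8 Discussion and limitations

Convexity and symmetry suffice to make updates of rank $o(n)$ harmless. They do not suffice for the linear rate, or for stability under bounded distortions.

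**Limitations.** (1) The design and the noise are Gaussian. (2) Signals are covered only when the last term in Theorem 1 is small. (3) The factor $\sqrt2$ in the tempered regime remains open, and the constants in Theorem 4(b) are not optimized. (4) The norm in Theorem 4(b) depends on the pair of covariances, and the $\ell_1$ examples use many strongly correlated features. We do not determine the rate for a fixed $\ell_q$ norm with $q\notin\{1,2\}$.

## Reproducibility statement

Appendix A contains the proofs. No claim relies on simulation.

## A Proofs

### A.1 Elementary facts and proof of Proposition 1

Identify the range of $\Sigma$ with $\mathbb R^d$, and let $N(\beta)=\min\{\|\theta\|:\Sigma^{1/2}\theta=\beta\}$. Only the projection of $g$ onto this range matters. In these coordinates, $W_\kappa/2$ is the convex conjugate of $(|\cdot|^2+\kappa N^2)/2$, and its gradient $u=u_\kappa$ is the proximal map of $\kappa N^2/2$. In particular, both $u$ and $2u-\mathrm{id}$ are $1$-Lipschitz, and $u$ is characterized by $g-u\in\kappa N(u)\,\partial N(u)$.

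Optimizing over the scale of $\theta$ in (1) gives
$$
W_\kappa=\langle g,u\rangle=|u|^2+\kappa N(u)^2,\qquad 
\sqrt{W_\kappa}=\max_{\beta\ne0}\frac{\langle g,\beta\rangle}{\sqrt{|\beta|^2+\kappa N(\beta)^2}}.\tag{5}
$$
So $\sqrt{W_\kappa}$ is $1$-Lipschitz in $g$. Convex duality gives
$$
W_\kappa=\min_\nu\big\{|g-\nu|^2+\kappa^{-1}\|\Sigma^{1/2}\nu\|_*^2\big\},\tag{6}
$$
with minimizer $\nu=g-u$.

The functions $F$ and $\mathrm{df}_2$ are unchanged if $\Sigma^{1/2}$ is replaced by any $A$ with $A^\top A=\Sigma$. Hence a linear change of the variable $\theta$ reduces any positive definite pair to the normal form
$$
\Sigma=I,\qquad\Sigma'=M^2,\qquad M=\operatorname{diag}(M_i),\quad M_i=e^{\Delta_i/2}.\tag{7}
$$

*Proof of Proposition 1.* Write $W=W_\kappa$ and $R=|u_\kappa|^2$. In (1) at $\kappa x$, test $c$ times a maximizer for $\kappa$, where $c>0$. In (6) at $\kappa x$, test $g-u_\kappa$. This gives
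$$
2cW-c^2\big(R+x(W-R)\big)\le W_{\kappa x}\le R+(W-R)/x .
$$
Optimizing $c$, either before or after taking expectations, proves both versions of (ii).

The two bounds in (ii) agree to first order at $x=1$. This gives differentiability and the formula for $\mathrm{df}_2$. The upper bound is a supporting line for $F$ as a function of $1/\kappa$, with intercept $\mathrm{df}_2$. The reciprocal of the lower bound is a supporting line for $1/F$ as a function of $\kappa$, with intercept $\mathrm{df}_2/F^2$. Both functions are therefore concave. The intercept of the tangent to a concave function on $(0,\infty)$ is nondecreasing in the point of tangency, which gives the first two monotonicity claims and (3). For $x\ge1$, the lower bound gives $xF(\kappa x)\ge F(\kappa)$. The same arguments apply for fixed $g$.

By (5), $0<R<W$ almost surely, so $F$ is strictly decreasing. Its limits follow by dominated convergence, and the scaling rule follows from (1). ∎

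**Lemma 1.** Let $\nu=g-u$ and $D_i=\mathbb E[u_i\nu_i]$. For a symmetric norm,
$$
0\le D_i\le\tfrac14,\qquad \sum_iD_i\le F,\qquad \mathbb E(au_i+b\nu_i)^2\le\max(a^2,b^2)\quad(a,b\in\mathbb R).
$$

*Proof.* The Jacobian $J$ of $u$ is symmetric and satisfies $0\preceq J\preceq I$ almost everywhere. Since $u$ is odd, $\mathbb Eu_i=0$. Gaussian integration by parts and the Poincaré inequality give
$$
\mathbb E[g_iu_i]=\mathbb EJ_{ii}\ge\mathbb E(J^2)_{ii}=\mathbb E|\nabla u_i|^2\ge\mathbb Eu_i^2.
$$
Thus $D_i\ge0$. Also $u_i\nu_i\le g_i^2/4$ and $\sum_iD_i=F-\mathrm{df}_2$. The last claim holds because $\mathbb Eu_i^2+2D_i+\mathbb E\nu_i^2=1$ is a sum of nonnegative terms. ∎

### A.2 Proof of Proposition 2

Put $c=\kappa_\star'/\kappa_\star$. Apply the first hypothesis at $\kappa_\star x$, and use (2) for both problems:
$$
1\le\big(v+(1-v)x\big)\big(v'+\rho_-+(1-v')cL_1/x\big).
$$
Minimizing over $x>0$ and taking square roots gives
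$$
1\le\sqrt{v(v'+\rho_-)}+\sqrt{cL_1(1-v)(1-v')}.
$$
Exchanging the problems gives
$$
1\le\sqrt{v'(v+\rho_+)}+\sqrt{c^{-1}L_2(1-v)(1-v')}.
$$
Rearranging and multiplying proves (4). The last claim follows from the identity
$$
(1-v)(1-v')=(1-\sqrt{vv'})^2-(\sqrt v-\sqrt{v'})^2.\tag{8}
$$
∎

### A.3 Proof of Theorem 2

First let $\Sigma\succ0$, and use the normal form (7), so that $M_i\ge1$. At any $\theta$, the difference between the two objectives in (1) is
$$
\sum_i\big[2(M_i-1)g_i\theta_i-(M_i^2-1)\theta_i^2\big]\le\sum_ig_i^2\,\frac{M_i-1}{M_i+1}.
$$
The right side has expectation $\sum_i\tanh(\Delta_i/4)\le\operatorname{rank}(\Sigma'-\Sigma)$.

For the lower bound, regard $F$ as a function of the positive diagonal matrix $M$. The maximizer in (1) is unique and satisfies $|M\theta|\le|g|$. The envelope theorem, dominated convergence and Lemma 1 give
$$
\frac{\partial F}{\partial M_i}=2\,\mathbb E[g_i\theta_i-M_i\theta_i^2]=\frac{2D_i}{M_i}\ge0 .
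$$

For singular covariances, add $\varepsilon I$ to both and let $\varepsilon\to0$. The passage to the limit is valid because $0\le W_\kappa\le|g|^2$ and every maximizer satisfies $\kappa\|\theta\|^2\le|g|^2$. ∎

### A.4 Proof of Theorem 3

*(i).* Split $\Sigma'-\Sigma=E_+-E_-$ into positive and negative parts. Put $\rho_\pm=\operatorname{rank}(E_\pm)/n$ and $\rho=\rho_++\rho_-\le k/n$. Comparing both covariances with $\Sigma+E_+=\Sigma'+E_-$ in Theorem 2 gives the hypotheses of Proposition 2 with $L_1=L_2=1$.

By symmetry, assume $a=\sqrt v\le b=\sqrt{v'}$, and put $e=(b-a)^2/(1-ab)$. We claim that
$$
b\sqrt{a^2+\rho}\ge ab+e.\tag{9}
$$
If $\rho\ge b^2-a^2$, this follows from $e\le b(b-a)$. Otherwise set
$$
x=a\sqrt{b^2+\rho_-}-ab,\qquad y=b\sqrt{a^2+\rho_+}-ab.
$$
The left side of (4) is at least $(1-ab)^2-(1-ab)(x+y)$, so (8) gives $x+y\ge e$. Moreover $x\le\rho_-/2$, and $t\mapsto b\sqrt{a^2+t}$ has slope at least $1/2$ on $[0,b^2-a^2]$. Hence $x+y\le b\sqrt{a^2+\rho}-ab$, which proves (9).

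Squaring (9) gives
$$
\rho\ge(b-a)^2\,\frac{a^2+b^2-2a^2b^2}{b^2(1-ab)^2}\ge(b-a)^2\,\frac{1+ab}{1-ab}.\tag{10}
$$
The second step uses $a^2+b^2-2a^2b^2=b^2(1-a^2b^2)+a^2(1-b^2)^2$. With $P=\cos\alpha\cos\alpha'$, identity (8) gives
$$
\sin^2(\alpha-\alpha')=(b-a)^2+2ab(1-ab-P)=(b-a)^2\Big(1+\frac{2ab}{1-ab+P}\Big).
$$
This lies between $(b-a)^2$ and the right side of (10), which proves the first display.

If $k=o(n)$ and $v\to v_0$, then $a,b\to\sqrt{v_0}$, and the first fraction in (10) tends to $2/(1-v_0)$. Multiplying the resulting bound on $b-a$ by $a+b$ proves the second display.

*(ii).* For some $c$ we have $e^c\Sigma\preceq\Sigma'\preceq e^{c+\delta}\Sigma$. Theorem 2 gives $F(\kappa e^{-c})\le F'(\kappa)\le F(\kappa e^{-c-\delta})$. Apply Proposition 2 with $L=e^{\delta/2}$.

*(iii).* Use (7), and put $\eta^2=\sum_i(e^{|\Delta_i|/2}-1)^2$. First assume $\eta\le1/4$. Evaluate both problems at $\kappa=\kappa_\star$, and write $u'=M\theta'$ and $\nu'=g-u'$.

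Optimality of $\theta'$ says that $M\nu'$ is a subgradient of $\kappa\|\cdot\|^2/2$ at $M^{-1}u'$. Therefore
$$
M^{-1}u'=u(\tilde g),\qquad \tilde g=M^{-1}u'+M\nu'.
$$
Since $2u-\mathrm{id}$ is $1$-Lipschitz,
$$
u'-u=\tfrac12\big[(I-M^{-1})u'+(M-I)\nu'\big]+r,\qquad 
|r|\le\tfrac12\big|(M^{-1}-I)u'+(M-I)\nu'\big|.
$$
By Lemma 1, each of the two terms has $L^2$ norm at most $\eta/2$. Hence
$$
\Big|\sqrt{\mathrm{df}_2'(\kappa)}-\sqrt{nv}\Big|\le\eta.
$$
Testing $\theta=u$ in the primed problem and using Lemma 1 gives
$$
F'\ge F+2\sum_i(M_i-1)D_i-\mathbb E|(M-I)u|^2\ge F-\eta\sqrt F-\eta^2 .
$$
The same inequality holds with $F$ and $F'$ exchanged. Since $F=n$, we get $|F'-n|\le\eta\sqrt n+3\eta^2$. By (3),
$$
\Big|\sqrt{nv'}-\sqrt{\mathrm{df}_2'(\kappa)}\Big|\le\frac{|F'-n|}{\sqrt{F'}}\le\eta+O(\eta^2),
$$
with an absolute implied constant. Thus $|\sqrt{nv'}-\sqrt{nv}|\le2\eta+O(\eta^2)$.

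For general $\Delta$, apply this bound to consecutive matrices $\operatorname{diag}(e^{j\Delta_i/\ell})$, $j=0,\dots,\ell$. Each step has $\eta=|\Delta|/(2\ell)+O(\ell^{-2})$. Sum the bounds and let $\ell\to\infty$.

*(iv).* Fix $I$, and let $d_i=\operatorname{dist}(\Delta_i,I)$. In the normal form (7), change the logarithms of the diagonal entries in three stages. First move entry $i$ from $0$ to the point of $I$ nearest to $\Delta_i$. Then complete the moves with $d_i\le1$. Finally complete the other moves. Parts (ii), (iii) and (i) bound the total change of $\sqrt v$ by
$$
\sqrt{\frac{|I|}2}+\Big(\frac1n\sum_{d_i\le1}d_i^2\Big)^{1/2}+\Big(\frac{\#\{i:d_i>1\}}n\Big)^{1/2}.
$$
By Cauchy–Schwarz, the infimum over $I$ is at most $\sqrt{5/2}\,\Omega$. ∎

### A.5 Proof of Theorem 4

**(a).** From $\mathbb E\chi_j\,\mathbb E\chi_{j+1}=j$ we get $\mathbb E\chi_j\ge j/\sqrt{j+1}$. The stated properties of $c_k$ follow from $\mathbb E\chi_k-1\le c_k\le\sqrt k$, using $c_1>0.166$ and $\mathbb E\chi_2=\sqrt{\pi/2}$ for $k\le2$. The same estimate shows that $\zeta=\chi_m-\sqrt m$ satisfies $\mathbb E\zeta^2\le1$.

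Put $\lambda=\sqrt{1-v_0}$ and $T=(n-m)/\sqrt m$, and take
$$
\Sigma=\operatorname{diag}\big(0_k,\ I_m,\ \tfrac{T^2}dI_d\big),\qquad 
\Sigma'=\operatorname{diag}\big(\lambda^2I_k,\ I_m,\ \tfrac{T^2}dI_d\big).
$$

*The limit $d\to\infty$.* The dual norm is $\max(|z_1|,|z_2|)+|z_3|$. Let $\chi_k,\chi_m,\chi_d$ be the independent lengths of the three blocks of $g$. By (6),
$$
W'_{1/s}=\min_{t,r\ge0}\Big\{(\chi_k-t/\lambda)_+^2+(\chi_m-t)_+^2+d\Big(\frac{\chi_d}{\sqrt d}-\frac rT\Big)_+^2+s(t+r)^2\Big\}.
$$
For $\Sigma$, omit the first term. The choice $r=T\chi_d/\sqrt d$ removes the third term, and it shows that these minima are uniformly integrable in $d$. At a minimizer, the third term forces $r\ge T-o(1)$ in probability. Hence, for each $s>0$, $F(1/s)$ and $F'(1/s)$ converge to
$$
\begin{aligned}
f_0(s)&=\mathbb E\min_{t\ge0}\big\{(\chi_m-t)_+^2+s(t+T)^2\big\},\\
f_1(s)&=\mathbb E\min_{t\ge0}\big\{(\chi_k-t/\lambda)_+^2+(\chi_m-t)_+^2+s(t+T)^2\big\}.
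\end{aligned}
$$
Let $t_0,t_1$ be the unique minimizers. Then $df_j/ds=\mathbb E(t_j+T)^2$. When concave functions converge to a differentiable limit, their derivatives converge. So Proposition 1(iii) shows that the two values of $\mathrm{df}_2$ converge to
$$
r_j=f_j-s\,\mathbb E(t_j+T)^2 .
$$

*Comparison at one value of $s$.* Take $s=m/(n-m)$. Then $sT=\sqrt m$, $sT^2=n-m$ and $1+s=\lambda^{-2}$. Direct minimization gives
$$
t_0=\lambda^2\zeta_+,\qquad f_0=n-\lambda^2\mathbb E\zeta_+^2\in(n-1,n),\qquad r_0=\mathbb E(\chi_m-t_0)^2.
$$
In particular, $|\sqrt{r_0}-\sqrt m|\le1$. Also $f_0\le f_1\le f_0+k$.

The optimality condition at $t_1$ implies
$$
st_1+\sqrt m\ge(\chi_m-t_1)_++\lambda^{-1}(\chi_k-t_1/\lambda)_+.
$$
It follows that $t_1\ge t_0$ and $t_1\ge\frac{\lambda^2}2(\zeta+\chi_k/\lambda)$. Therefore
$$
t_1-t_0\ge\frac\lambda2\big(\chi_k-|\zeta|\big)_+.
$$
Jensen's inequality in $\zeta$ gives $\mathbb E(t_1-t_0)\ge\lambda c_k/2$. Hence
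$$
r_0-r_1\ge-k+2sT\,\mathbb E(t_1-t_0)\ge c_k\sqrt{nv_0(1-v_0)}-k .
$$

*Moving to the thresholds.* If $r\le f$ and $n-1<f<n$, then $r(n^2/f^2-1)\le(n^2-f^2)/f\le3$. So (3) gives, as $d\to\infty$,
$$
r_0-o(1)\le nv\le r_0+3+o(1),\qquad nv'\le r_1+3+o(1).
$$
Both claims follow for large $d$.

**(b).** Rescale $\Sigma'$ so that $0$ is a median of the $\Delta_i$. Put
$$
\Omega_\pm^2=\inf_{\delta\ge0}\Big\{\delta+\frac1n\sum_i\min\big(1,(\pm\Delta_i-\delta)_+^2\big)\Big\}.
$$
Then $\Omega^2\le\Omega_+^2+\Omega_-^2$. After exchanging the covariances if necessary, assume $\Omega_+^2\ge\Omega^2/2$, and use the normal form (7).

*Choice of directions.* For $\Delta_i>0$, put $q_i=1-e^{-\Delta_i}$, so that $\min(1,\Delta_i)\le2q_i$. Order these indices by decreasing $q_i$. Let $H$ be the longest initial segment with $\sum_Hq_i\le n/8$, and let $S=\sum_Hq_i^2\le n/8$. We claim that
$$
S/n\ge\min(1,\Omega^2)/72.\tag{11}
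$$
If $H$ contains every index with $\Delta_i>0$, then $\delta=0$ gives $\Omega_+^2\le4S/n$. Otherwise let $j$ be the first omitted index. Then $\sum_Hq_i\ge n/8-1\ge n/16$, so $S\ge q_jn/16$. If $\Delta_j\ge1$, this gives $S/n\ge1/32$. If $\Delta_j<1$, the choice $\delta=\Delta_j\le32S/n$ gives $\Omega_+^2\le36S/n$. This proves (11).

*The norm.* Let $J=\{i:\Delta_i\le0\}$ and $m=|J|\ge p/2$. Let $O$ consist of the indices outside $H\cup J$. Put $Z=\sum_Hq_i(1-q_i)$ and $\pi_i=q_i(1-q_i)/Z$, and define
$$
\|\theta\|=\Big(\sum_{i\in H}\frac{\theta_i^2}{\pi_i}\Big)^{1/2}+\sqrt m\,|\theta_J|+\sqrt p\,\big(\max_iM_i\big)|\theta_O|.
$$
If $H$ is empty, then $\Omega=0$. In that case omit the first term; only the bound on $v$ is needed.

The dual unit ball is a product $B_H\times B_J\times B_O$, with
$$
B_H=\Big\{\sum_H\pi_i\nu_i^2\le1\Big\},\qquad B_J=\{|\nu_J|^2\le m\}.
$$
The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994). Hence each factor has Gaussian measure at least $1/2$. For such a set, Gaussian isoperimetry gives $\mathbb P(\operatorname{dist}>t)\le\mathbb P(\mathcal N(0,1)>t)$, so the mean squared distance to it is at most $1/2$.

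*The bound on $v$.* Write $f_0(s)=F(1/s)$. Project $g$ onto the dual ball in (6), and restrict (1) to the coordinates in $J$. This gives
$$
s-\frac{s^2}m\le\frac{sm}{s+m}\le f_0(s)\le s+\frac32.
$$
We may assume $p\ge4n$, since otherwise the bound on $v$ is trivial. Then $s=1/\kappa_\star\le2n$. By (2) with $x=1/2$,
$$
nv\le2f_0(s)-f_0(2s)\le3+\frac{4s^2}m\le3+\frac{32n^2}p.
$$

*The bound on $v'$.* Write $f_1(s)=F'(1/s)$. The relevant ball in (6) is now $M^{-1}(B_H\times B_J\times B_O)$. Its last two factors still have measure at least $1/2$. On $H$, the map $M^{-1}$ is a contraction and $1-M_i^{-1}\le q_i$. Hence
$$
\mathbb E\operatorname{dist}(g_H,M^{-1}B_H)^2\le\big(\sqrt S+\sqrt{1/2}\big)^2\le2S+1.
$$
Thus $f_1(s)\le s+Q$ with $Q=2S+2$. In particular, $s_1=1/\kappa_\star'$ satisfies $s_1\ge n-Q\ge5n/8$.

Restricting (1) to $H$ gives
$$
f_1(s)\ge\sum_H\frac{sq_i/Z}{1+sq_i/Z}\ge s\Big(1+\frac SZ\Big)-\frac{s^2S}{Z^2}.
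$$
At $s_0=Z/2\le n/16$, the right side equals $s_0+S/4$. On the other hand, (2) gives
$$
f_1(s_0)\le nv'+\frac{ns_0}{s_1}\le nv'+s_0+\frac{Qs_0}{s_1}\le nv'+s_0+\frac Q{10}.
$$
Therefore $nv'\ge S/20-1/5$, and (11) completes the proof.

**(c).** Let the columns of $\Phi$ form a sufficiently fine finite net of the unit sphere of $\|\cdot\|$. Then $\|\beta\|_\Phi=\min\{\|\theta\|_1:\Phi\theta=\beta\}$ satisfies
$$
\|\beta\|\le\|\beta\|_\Phi\le(1+\varepsilon)\|\beta\|.
$$
The problem $(\ell_1,\Phi^\top\Sigma\Phi)$ has the same functions $F$ and $\mathrm{df}_2$ as $(\|\cdot\|_\Phi,\Sigma)$. Its curve lies between $F((1+\varepsilon)^2\kappa)$ and $F(\kappa)$. Apply Proposition 2 with $L=1+\varepsilon$.

**(d).** Let $d=n^2$ and $\Lambda>1$. On $\mathbb R^d$ and $\mathbb R\times\mathbb R^d$, define
$$
N_1(\theta)^2=\sum_{i<n}\theta_i^2+\Lambda^2\sum_{i\ge n}\theta_i^2,\qquad 
N(a,\theta)=\max\{|a|,\ |\theta|,\ N_1(\theta)-\Lambda a\}.
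$$
Then $N$ is an asymmetric norm and $N(0,\theta)=N_1(\theta)$. Taking $a=|\theta|$ shows that $\min_aN(a,\theta)=|\theta|$. So for $\Sigma=\operatorname{diag}(0,I_d)$ the problem is isotropic and Euclidean, and $v=n/d=1/n$.

For $\Sigma'=\operatorname{diag}(t^2,I_d)$, the whitened penalty $N(a/t,\theta)$ converges locally uniformly to $N_1(\theta)$ as $t\to\infty$. By strong concavity of the whitened objective and dominated convergence, $F'$ and $\mathrm{df}_2'$ converge to
$$
1+\frac{n-1}{(1+\kappa)^j}+\frac{d-n+1}{(1+\kappa\Lambda^2)^j},
$$
with $j=1$ and $j=2$ respectively. By monotonicity, the convergence is locally uniform in $\kappa$. The limiting threshold solves
$$
\frac{(n-1)\kappa}{1+\kappa}=\frac{d-n+1}{1+\kappa\Lambda^2},
$$
so it tends to zero as $\Lambda\to\infty$. The limiting value of $nv'$ is at least $1+(n-1)/(1+\kappa)^2$, which then tends to $n$. Choose $\Lambda$ large, and then $t$ large. ∎

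### A.6 Proof of Theorem 1

Use the coordinates of A.1, and put $\beta^\star=\Sigma^{1/2}\theta^\star/\sigma$, so that $N(\beta^\star)\le\|\theta^\star\|/\sigma$. The vector $\hat\beta=\Sigma^{1/2}(\hat\theta-\theta^\star)/\sigma$ minimizes
$$
f(\beta)=N(\beta+\beta^\star)\qquad\text{subject to }G\beta=\xi,
$$
where $G$ is an $n\times d$ standard Gaussian matrix. Let $x(\beta)=(\beta,1)/\sqrt{1+|\beta|^2}$. Then $\sqrt{\hat v}$ is the length of the first $d$ coordinates of $x(\hat\beta)$.

*Uniqueness.* The optimal value $\phi(G,\xi)$ is locally Lipschitz where $G$ has full row rank, so it is differentiable almost everywhere. For any minimizer $\beta$, the function $H\mapsto\phi(G+H,\xi+H\beta)$ is maximal at $H=0$. Hence $\nabla_G\phi=-(\nabla_\xi\phi)\beta^\top$. The convex function $\phi(G,\cdot)$ is minimized only at $-G\beta^\star$, so $\nabla_\xi\phi\ne0$ almost surely. Thus $\hat\beta$ is almost surely unique.

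*The auxiliary problem.* Let $\gamma=(g,g_0)\sim\mathcal N(0,I_{d+1})$, and consider the closed convex set
$$
\mathcal S=\big\{\beta:\langle g,\beta\rangle+g_0\ge\sqrt n\sqrt{1+|\beta|^2}\big\}.
$$
Call $\beta\ne-\beta^\star$ *stationary* if
$$
\gamma=\sqrt n\,x(\beta)+\mu\,(w,-\langle w,\beta\rangle)\qquad\text{for some }\mu>0,\ w\in\partial f(\beta).\tag{12}
$$
The second summand is orthogonal to $x(\beta)$, so $\beta\in\mathcal S$. For any $\beta'\in\mathcal S$, take the inner product of (12) with $x(\beta')$ and use the subgradient inequality. This gives
$$
\frac{\sqrt n}2\,|x(\beta')-x(\beta)|^2\le\mu\,\frac{f(\beta')-f(\beta)}{\sqrt{1+|\beta'|^2}}.\tag{13}
$$
So a stationary point is the unique minimizer of $f$ on $\mathcal S$. In particular, there is at most one.

Assume for now that $N$ is polyhedral. The *cells* of $f$ are the point $-\beta^\star$ and the translates by $-\beta^\star$ of the relatively open cones over the proper faces of the unit ball. On each cell of positive dimension, $f$ is affine and nonconstant, and $\partial f$ is constant.

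**Lemma 2 (Exact identity).** Let $U$ be the union of the $n$-dimensional cells. For every Borel set $B$,
$$
\mathbb P(\text{a stationary point lies in }B\cap U)=a_n\,\mathbb P(\hat\beta\in B),
$$
where
$$
a_n=\frac{n^{(n-1)/2}e^{-n/2}}{2^{(n+1)/2}\,\Gamma(\frac{n+1}2)}\ge\frac1{2\sqrt{\pi n}}.
$$

*Proof.* Almost surely $\{G\beta=\xi\}$ misses every cell of dimension below $n$. If $\hat\beta$ lay in a cell of dimension above $n$, then $f$ would be constant on a feasible segment through $\hat\beta$, contradicting uniqueness. Hence $\hat\beta\in U$ almost surely. It suffices to treat a set $B$ contained in one $n$-dimensional cell $C$.

Let $E=\operatorname{span}\{(\beta,1):\beta\in C\}$, which has dimension $n+1$, and let $e=(0,1)$. For $\beta\in C$ and $w\in\partial f(\beta)$,
$$
(w,-\langle w,\beta\rangle)=(w,\langle w,\beta^\star\rangle)-f(\beta)e.
$$
The first vector on the right has inner product $f(\beta')$ with $(\beta',1)$ for every $\beta'\in C$. Its projection $\ell$ onto $E$ is therefore independent of $w$. Let $e_E$ be the projection of $e$. Since $f$ is nonconstant on $C$, the vectors $\ell$ and $e_E$ span a plane $\Pi$.

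For $x=x(\beta)$, let $\omega(x)$ be the unit vector in the direction $\ell-f(\beta)e_E$. It lies in $\Pi$ and is orthogonal to $x$. The vectors $\mu(w,-\langle w,\beta\rangle)$ allowed in (12) are exactly the vectors
$$
Z\,(\omega(x)+h),\qquad Z>0,\ h\in K_x,
$$
for a polytope $K_x\subset E^\perp$. With $g_\perp$ standard Gaussian in $E^\perp$ and $dx$ the surface measure on the unit sphere of $E$, put
$$
\mathcal I=\int_{x(B)}\int_0^\infty\mathbb P(g_\perp\in ZK_x)\,Ze^{-Z^2/2}\,dZ\,dx.
$$

*The interpolator.* Let $A=[G,-\xi]$. Its restrictions $A_E$ and $A_\perp$ to $E$ and $E^\perp$ are independent standard Gaussian matrices. By the optimality conditions, $\beta\in C$ is the interpolator exactly when $Ax=0$ and $A^\top\eta\in\omega(x)+K_x$ for some $\eta\in\mathbb R^n$.

The unit vector $x\in\ker A_E$ with $\langle e,x\rangle>0$ is uniform on a half-sphere. Given $x$, the restriction of $A_E^\top A_E$ to $x^\perp\cap E$ is an $n\times n$ standard Wishart matrix with $n+1$ degrees of freedom. Indeed, its eigenvalues are those of $A_EA_E^\top$, and the right singular vectors of $A_E$ are Haar distributed and independent of them.

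For such a Wishart matrix $V$ and a fixed unit vector $\omega$, the variable $1/\langle\omega,V^{-1}\omega\rangle$ is $\chi^2_2$. Hence the unique solution of $A_E^\top\eta=\omega(x)$ has $Z=1/|\eta|$ distributed with density $Ze^{-Z^2/2}$. Given $A_E$, the vector $A_\perp^\top\eta$ has the law of $g_\perp/Z$. Therefore
$$
\mathbb P(\hat\beta\in B)=\frac2{|S^n|}\,\mathcal I .
$$

*The stationary point.* Equation (12) says that $\gamma_E=\sqrt n\,x+Z\omega(x)$ and $\gamma_{E^\perp}\in ZK_x$. Write
$$
x=\big(\sqrt{1-|z|^2}\,e_\varphi,\ z\big),
$$
where $e_\varphi$ is the unit vector of $\Pi$ at angle $\varphi$, and $z\in E\cap\Pi^\perp$. Here $|z|<1$ because $\langle e_E,x\rangle>0$. In these coordinates $dx=d\varphi\,dz$. Also $\omega(x)=\pm e_{\varphi+\pi/2}$, with a sign that is constant on the connected set $C$.

The map $(z,\varphi,Z)\mapsto\gamma_E$ is injective: its value determines $z$, then $Z$ through $|\gamma_E|^2=n+Z^2$, and then $\varphi$. Its Jacobian is $n^{(n-1)/2}Z$. So the probability that a stationary point lies in $B$ equals
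$$
(2\pi)^{-(n+1)/2}\,n^{(n-1)/2}e^{-n/2}\,\mathcal I.
$$
Since $|S^n|=2\pi^{(n+1)/2}/\Gamma(\frac{n+1}2)$, the identity follows. The bound on $a_n$ is the classical inequality $\Gamma(t+\frac12)\le\sqrt{2\pi}\,t^te^{-t}$ at $t=n/2$. ∎

*Locating the stationary point.* We may assume $1+\tau\le\sqrt n/6$, since otherwise the theorem is trivial. The mean and the $L^2$ norm of a nonnegative $1$-Lipschitz function of $g$ differ by at most one. So Gaussian concentration shows that, with probability at least $1-7e^{-\tau^2/2}$,
$$
\begin{gathered}
|g_0|\le\tau,\qquad \sqrt{W_{\bar\kappa}}\le\sqrt{n/2}+\tau,\\
\big|\sqrt{W_{\kappa_\star}}-\sqrt n\big|\le1+\tau,\qquad \big||u_{\kappa_\star}|-\sqrt{nv}\big|\le1+\tau.
\end{gathered}
$$
Work on this event, and suppose that $\beta_1$ is stationary.

The constraint defining $\mathcal S$ has gradient $\mu w\ne0$ at $\beta_1$, so it is strictly feasible. Also $0\notin\mathcal S$. Let $\beta_0$ minimize $N$ on $\mathcal S$. By the optimality conditions, $\beta_0$ satisfies (12) with $N$ in place of $f$, for some multiplier $\mu_0>0$.

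Write $\sqrt n\,x(\beta_0)=(u,y_0)$. Then $g-u\in\mu_0\partial N(u)$, so $u=u_{\hat\kappa}(g)$ with $\hat\kappa=\mu_0/N(u)$. The constraint is active, which gives $W_{\hat\kappa}+g_0y_0=n$. Hence $|W_{\hat\kappa}-n|\le\tau\sqrt n$. The pathwise form of (3) now gives
$$
\big||u|-|u_{\kappa_\star}|\big|\le\frac{|W_{\hat\kappa}-W_{\kappa_\star}|}{\sqrt{W_{\kappa_\star}}}\le\frac65\tau+\frac{11}5(1+\tau).
$$
Therefore
$$
\big||u|/\sqrt n-\sqrt v\big|\le5(1+\tau)/\sqrt n.\tag{14}
$$

Next, $W_{\bar\kappa}\le(2^{-1/2}+\frac16)^2n<\frac56n\le W_{\hat\kappa}$, so $\hat\kappa<\bar\kappa$. By (5) and Proposition 1(iii),
$$
\mu_0^2\le\hat\kappa W_{\hat\kappa}\le\bar\kappa W_{\bar\kappa}\le\bar\kappa n.
$$
Since $f(\beta_1)\le f(\beta_0)$, the triangle inequality gives $N(\beta_1)\le N(\beta_0)+2N(\beta^\star)$. Applying (13) to $N$ at $\beta_0$ yields
$$
|x(\beta_1)-x(\beta_0)|^2\le4\sqrt{\bar\kappa}\,N(\beta^\star).\tag{15}
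$$

By (14) and (15), on this event any stationary point satisfies the inequality of the theorem, with $N(\beta^\star)$ in place of $\|\theta^\star\|/\sigma$. Apply Lemma 2 to the set $B$ of vectors that violate it. Then
$$
\mathbb P(\hat\beta\in B)\le14\sqrt{\pi n}\,e^{-\tau^2/2}\le25\sqrt n\,e^{-\tau^2/2}.
$$

*General norms.* Choose polyhedral norms with $N\le N_j\le(1+1/j)N$. By uniqueness and compactness, their interpolators converge to $\hat\beta$ almost surely. Proposition 2 gives $v_j\to v$. Also $\bar\kappa_j\le\bar\kappa$ and $N_j(\beta^\star)\to N(\beta^\star)$. With at least the stated probability, the inequality holds for infinitely many $j$, and so it holds in the limit. ∎

### A.7 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $k=\operatorname{rank}(\Sigma'-\Sigma)$. Theorem 3(i) gives $v'\to0$. By Theorem 2 and (2), for large $n$,
$$
F'(4\kappa_\star)\le n\big(v+\tfrac14\big)+k\le n/2.
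$$
Hence $\bar\kappa'\le4\kappa_\star$. Apply Theorem 1 to $\Sigma'$ with $\tau=2\sqrt{\log n}$. ∎

*Corollary 2.* Theorem 3(iv) gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate.

Suppose that statement 3 fails. Along a subsequence, $\Omega$ stays bounded away from zero. Choose the norms of Theorem 4(b) there. Along a further subsequence, the smaller variance always belongs to the same side, say $\Sigma_n$. At all other indices use the norm $|\Sigma_n^{1/2}\theta|$, for which $v(\Sigma_n)=n/p_n$. The resulting sequence of norms is benign for $\Sigma_n$ and not for $\Sigma_n'$. Thus $1\Rightarrow3$.

The implication $4\Rightarrow3$ follows from the definition of $\Omega$. Conversely, if $\Omega\to0$, choose intervals of cost at most $\varepsilon_n^2$, where $0<\varepsilon_n\to0$. Widen each by $\sqrt{\varepsilon_n}$ on both sides. For large $n$, every $\Delta_i$ outside the widened interval contributes at least $\varepsilon_n/n$ to the cost, so there are at most $\varepsilon_nn$ of them. ∎
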